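# A Randomized Approximation Scheme with a Near-Logarithmic Additive Term for Fixed-Order Scheduling with Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of jobs, each with its own latest starting time, is to be assigned to as few identical machines as possible. Every machine must process its jobs in the order of the sequence. The best approximation ratio known for this problem was O(log n). Let Δ be the largest allowed starting time divided by the smallest completion deadline, or 16 if that ratio is smaller. For every fixed ε > 0 we give a randomized polynomial time algorithm that meets all deadlines and uses at most (1+ε)OPT + O_ε(log Δ log log Δ) machines in expectation. The additive term cannot be reduced to O(log Δ / log log Δ) unless NP = RP. We also show that the on-line rule Best Fit uses at most 2·OPT − 1 machines on every instance. In contrast, First Fit, for which a ratio of 2 had been suggested, has ratio at least 4.

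## 1 Introduction

A clinic keeps a list of n patients in the order in which they registered. The length of each consultation is known, and each patient has been promised a time by which the consultation will begin. Every doctor sees his or her patients in the order of the list. How many doctors are needed to keep all the promises?

If everyone is promised the same time, this is the decision version of the min-max starting time problem. Epstein and Tassa [9] gave a polynomial time approximation scheme for that time, and pointed out that the usual tools for sets of jobs do not carry over directly to sequences. Minimizing the number of machines under a common promise is ordered open-end bin packing, for which Balogh, Epstein and Levin [1] gave an asymptotic approximation scheme. In both problems only the last job on each machine has to be checked. With individual promises, every prefix of every machine is constrained.

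The general problem was introduced by Berger, Rouhani and Schröder [3]. They gave an O(log n)-approximation, proved that First Fit is a 2-approximation for several special orders, and suggested that it might be one for all orders. The problem contains bin packing, where all completion deadlines are equal. It also contains bin packing with fragile objects, where they are non-increasing along the sequence. For that case Bansal, Liu and Sankar [2] gave a 2-approximation and showed that an asymptotic ratio below 3/2 is NP-hard to achieve. Total weighted completion time under a fixed order was studied in [4].

Our main result (Theorem 1) is a randomized polynomial time algorithm that uses (1+ε)OPT + O_ε(log Δ log log Δ) machines in expectation, for any order and any fixed ε. No deadline is relaxed. For bounded Δ this is an asymptotic approximation scheme in the usual sense, and that case includes the problems of [1] and [10]. The result also applies to fragile objects, where Δ may be replaced by the spread of the fragilities. Unless NP = RP, the dependence on Δ is optimal up to a factor (log log Δ)² (Theorem 2).

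For instances on which the additive term is too large, we prove that Best Fit uses at most 2·OPT − 1 machines (Theorem 3). To our knowledge this is the first constant ratio for the general problem. A bound of the same form appears in the work of Epstein and van Stee [8], where list scheduling on 2m − 1 machines matches the optimal maximal starting time on m machines. Finally, the suggestion of [3] about First Fit is false (Theorem 4).

The configuration linear program, which underlies the schemes for bin packing, is too weak here even for bounded Δ. Take N consecutive triples of jobs, where the jobs of the k-th triple have size 2N − k and must start by time 2N − k. Jobs of different triples cannot share a machine, and a machine holds at most two jobs of a triple. The optimum is 2N, while the fractional optimum is 3N/2.

We therefore use a linear program that keeps a joint distribution for every small set of jobs, as in the hierarchy of Sherali and Adams [15]. Consider two jobs that follow each other on a machine. If few other jobs pass through the same range of loads between them, we sample their starting times jointly. Such pairs form a graph that is close enough to planar to be cut into pieces of bounded size. If many jobs pass between them, we sample independently and show that the errors largely cancel. The hierarchy was combined with decompositions of planar and minor-free graphs by Magen and Moharrami [13]. In our problem the input contains no graph, and we construct one from the fractional solution.

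Formally, job j, 1 ≤ j ≤ n, has a rational size p_j > 0 and a rational latest starting time λ_j ≥ 0. Its deadline is d_j = λ_j + p_j. An assignment is *legal* if, for each j, the jobs of smaller index on the machine of j have total size at most λ_j. We write OPT for the least number of machines in a legal assignment, and

$$\Delta=\max\{16,\ \max_j\lambda_j/\min_j d_j\}.$$

Logarithms are binary. The constants in O_ε(·) depend on ε only.

For the scheme we normalize the instance. Scale so that min d_j = 2. Then λ_j ≤ 2Δ, and every job has p_j ≥ 1 or λ_j ≥ 1. Sizes above 2Δ+1 may be reduced to 2Δ+1, since no job can follow such a job. We let the machines start at time 1, so job j must start by a_j = λ_j + 1.

A *timetable* gives each job a starting time s_j ∈ [1, a_j], without naming a machine. A function f on {1,…,n} *hits* j if s_j ≤ f(j) < s_j + p_j. Let H(f) be the number of jobs that f hits.

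**Proposition 1.** *A timetable can be turned in polynomial time into a legal assignment with at most max_f H(f) machines, where f ranges over the non-increasing functions with values in [1, 2Δ+1].*

*Proof.* Write i ≺ j if i < j and s_i + p_i ≤ s_j. This is a partial order, and each chain is legal on one machine. A minimum partition into chains can be found by bipartite matching. By Dilworth's theorem [6], its size equals that of some antichain S. Let f(j) = max{s_i : i ∈ S, i ≥ j}, or 1 if there is no such i. If i > j both lie in S, then s_i < s_j + p_j. Hence f hits every job of S. ∎

Section 2 describes the scheme and Section 3 treats the two greedy rules.

## 2 The Approximation Scheme

Assume that ε ≤ 1/10 and that 1/ε is an integer. We use the following notation.

1. η = ε^{3+3/ε}, and γ_c = (1+η)^c for c ≥ 0 are the *grid points*. M is the least integer with γ_M > 4Δ+2, so M = O_ε(log Δ).
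2. *Cell* c, 0 ≤ c < M, is the interval [γ_c, γ_{c+1}). The cell containing t is cell(t).
3. A job that runs from s to s+p *touches* the cells cell(s), …, cell(s+p).
4. A *staircase* is a non-increasing function g from jobs to cells.
5. [·] is the indicator of a condition.

### Labeling the jobs

Each job will receive a label, which is either a train or a box.

A *train* T consists of a grid point and at most 1/ε jobs, which are run in index order from that grid point without idle time. Let s_j(T) and C_j(T) be the resulting starting and completion times. We require that every member satisfy

$$s_j(T)\le a_j\qquad\text{and}\qquad p_j\ge\eta\, s_j(T).$$

In particular, every member touches at least two cells. A train is a possible label for each of its members. Let lo(T) and hi(T) be the lowest and highest cells that its members touch. The train *meets* g if g(first job of T) ≥ lo(T) and g(last job of T) ≤ hi(T). If some member j touches g(j), then T meets g.

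A *box* is an interval β = [γ_c, γ_{c'}) with c < c' ≤ M and γ_{c'} ≤ 2γ_c. It *covers* the cells c, …, c'−1, and its length is |β|. There are O_ε(M) boxes. The box is a possible label for j if γ_{c'} ≤ a_j and p_j ≤ ε|β|.

A labeling of a set S of jobs is *coherent* if, whenever a job has a train T as its label, all members of T in S have that label. Consider a coherent labeling of all jobs. Its *cost at g* is the number of its distinct trains that meet g, plus the sum of p_j/|β| over the jobs j whose label is a box β covering g(j).

**Proposition 2.** *There is a random coherent labeling of all jobs whose expected cost at every staircase is at most (1+O(ε))OPT.*

*Proof.* We label each machine of an optimal assignment separately, at expected cost 1+O(ε). Let s_j be the starting times on the machine.

*The labels.* As is customary, we first make jobs of intermediate size rare. Choose δ uniformly from {ε³, ε⁶, …, ε^{3/ε}}. Job j is *large* if p_j ≥ δs_j, *small* if p_j < ε³δs_j, and *medium* otherwise. Each job is medium with probability at most ε. Since η ≤ ε³δ, there is an integer h for which θ = (1+η)^h − 1 lies in [εδ, 2εδ].

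A small job j with c = cell(s_j) is *regular* if c ≥ h and no large job of the machine touches any of the cells c−h, …, c−1. It receives the box [γ_{c−h}, γ_c). This box has length θγ_c/(1+θ) ≥ εδs_j/2, so it is a possible label.

Cut the sequence of large jobs wherever a regular job lies between two consecutive ones. Cut it also after every (1/ε)-th large job, with a uniformly random offset. Each piece becomes a train that starts at the last grid point not exceeding the starting time of its first job. No starting time increases, so the requirements on trains hold.

The remaining jobs are *irregular*. Fix a power b ∈ [3/2, 2] of 1+η, and call [b^k, b^{k+1}) *band k*. An irregular job that starts in band k receives band max{k−1, 0} as its box. This box has length at least (2/9)b^{k+1}, while p_j < ε³b^{k+1}. Its right end is at most s_j if k ≥ 1. If k = 0, then p_j < 1, so a_j ≥ 2 ≥ b. Thus the label is possible.

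*The cost of trains and regular jobs.* Fix g and δ. Call trains and regular jobs *objects*. Their index intervals are disjoint. The *range* of a regular job is the interval of cells covered by its box. The range of a train runs from the starting cell of its first job to the completion cell of its last job, both taken in the original schedule.

An object contributes to the cost only if g is at least the bottom of its range at its first job, and at most the top of its range at its last job. So if X and a later object Y both contribute, then

$$\operatorname{bottom}(Y)\le g(\text{first job of }Y)\le g(\text{last job of }X)\le\operatorname{top}(X).\tag{1}$$

The range of a regular job lies strictly below that of any later train. It also lies strictly above that of any earlier train. Otherwise the last job of that train, which touches at least two cells, would touch one of c−h, …, c−1. By (1), a train and a regular job cannot both contribute.

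Suppose that regular jobs contribute, and that the first of them starts in cell c. By (1), all of them start in [γ_c, γ_{c+h}). All but the last therefore have total size at most θγ_c. Their boxes have length at least θγ_c/(1+θ), so the total contribution is at most 1+θ+ε.

Suppose that two trains X and Y contribute, X being earlier. Since top(X) ≤ bottom(Y), equality holds throughout (1), and no object lies between them. So the first job v of Y follows a random cut and satisfies g(v) = cell(s_v). The starting cells of large jobs increase strictly, so at most one large job satisfies this equation. The expected number of contributing trains is therefore at most 1+ε.

*The cost of irregular jobs.* Their boxes are disjoint bands that do not descend along the machine, so only one of these boxes contributes. It suffices to show that the irregular jobs starting in band k have expected total size O(ε)b^{k+1}.

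The jobs with p_j < ε³s_j that start in the band have total size at most b^{k+1}. So the medium ones have expected total size at most εb^{k+1}.

For a small irregular job j, let τ be the completion time of the last large job before it, or 1 if there is none. Irregularity gives s_j < (1+θ)(1+η)τ. Hence j runs within [τ, τ + 3εδb^{k+1}]. At most 1/δ + 1 large jobs start in the band, so at most 2/δ values of τ occur. These jobs thus have total size at most 6εb^{k+1}. ∎

### The linear program

Let K ≥ 2 be a constant that depends only on ε and is fixed below. For every set S of at most K jobs, the program has a probability distribution μ_S on the coherent labelings of S. If S' ⊂ S, then μ_{S'} must be the marginal of μ_S.

By coherence, all members of a train T have label T with the same probability x_T. Let y_{jβ} be the probability that j has label β. Define

$$A_g=\sum_{T\text{ meets }g}x_T,\qquad B_g=\sum_j\ \sum_{\beta\text{ covers }g(j)}y_{j\beta}\,\frac{p_j}{|\beta|}.$$

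We minimize a real number m ≥ 1 subject to

$$A_g+B_g\le m\quad\text{for every staircase }g.\tag{2}$$

There are polynomially many variables. Moreover,

$$[T\text{ meets }g]=[g(\text{first job of }T)\ge \operatorname{lo}(T)]-[g(\text{last job of }T)>\operatorname{hi}(T)].$$

So the left side of (2) is a sum of terms that each depend on one value g(j). Its maximum over staircases is a longest path in a layered graph. The ellipsoid method therefore solves the program in polynomial time. We fix an optimal solution. By Proposition 2,

$$m\le(1+O(\varepsilon))\,\mathrm{OPT}.\tag{3}$$

### Segments and links

Let q_j(c) be the total of x_T over the trains in which j touches cell c. A train has at most 1/ε members, so (2) gives

$$\sum_j q_j(g(j))\le m/\varepsilon\quad\text{for every staircase }g.\tag{4}$$

Put κ = ⌈log_{1+η}(1+1/η)⌉ + 1, α = ε²/(κ+1) and D = (κ+1)/(αε). The *segment* J_j is the smallest interval of cells that contains every c with q_j(c) ≥ α. It may be empty. Job j is *stray in T* if in T it touches a cell outside J_j.

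**Proposition 3.** *(a) For each j, the trains in which j is stray have total probability at most ε². (b) For each staircase g, at most Dm jobs satisfy g(j) ∈ J_j.*

*Proof.* Consider a job j that belongs to some train. Always p_j < C_j(T) ≤ (1+1/η)p_j. So if c_j is its lowest possible completion cell, all its completion cells lie in [c_j, c_j+κ]. For c ≤ c_j, the job touches c exactly when it starts in a cell not above c. These events grow with c.

For (a), each cell outside J_j is touched with probability less than α. Among such cells up to c_j only the highest matters, and at most κ further cells can be touched.

For (b), let c ∈ J_j. If c ≤ c_j, then q_j(c) ≥ q_j(min J_j) ≥ α. Otherwise c ≤ max J_j ≤ c+κ. In both cases q_j(c+k) ≥ α for some 0 ≤ k ≤ κ. Now apply (4) to the κ+1 staircases min{g+k, M−1}. ∎

A *link* is a triple e = (T,u,v), where u < v are members of T that are not stray in T, and all members between them are stray in T. Its *mass* is x_T. It is *tight* if u and v are consecutive in T.

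Each link has a *value* w_e ∈ [C_u(T), s_v(T)]. For a tight link this interval is a single point, and we put cell(e) = cell(w_e). This cell lies in J_u ∩ J_v. For any other link we take w_e to be a grid point. One exists because a member between u and v touches two cells.

*Row c* lists the jobs with c ∈ J_j in index order, numbered 1, 2, …. The *length* of a tight link e is the difference between the numbers of its two ends in row cell(e).

Fix ξ = 1/⌈D/ε⌉. Cell c is a *port* of j if the tight links in cell c with an end at j have total mass at least ξ. A job is an end of at most two links of each train. So it has at most 2/ξ ports, all in its segment.

For an integer R ≥ 1, the graph G_R joins two jobs if they have a common port c and their numbers in row c differ by at most R. Its degrees are at most d = 4R/ξ.

### Partitioning the jobs

**Proposition 4.** *For every R there is a number K(R), depending only on R and ε, with the following property. In polynomial time one can draw a partition of the jobs into clusters of size at most K(R), such that each edge of G_R is cut with probability at most ξ.*

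*Moreover, the procedure is local. An independent random variable is attached to every connected set of at most K(R) vertices. Each job selects a set that contains it, looking only at the variables of such sets. Jobs that select the same set form a cluster.*

That small separators give such distributions in graphs of bounded degree is known from Dvořák [7]. The sampling rule is that of Kleinberg and Tardos [11]. We include the whole argument.

*Proof. Separators.* We first claim that for every ζ > 0 and every set S of jobs, one can delete at most ζ|S| jobs so that the components of the rest of G_R[S] have size bounded in terms of ζ, R and ε. We use the theorem of Lipton and Tarjan [12] that, for every ζ' > 0, deleting at most a ζ' fraction of the vertices of a planar graph can leave components of size O(1/ζ'²).

Draw a point (j,c) in the plane whenever j ∈ S lies in row c within R positions of a job of S that has port c. There are at most (2/ξ)(2R+1)|S| points. Join consecutive points of the same job vertically. Join points (j,c) and (j',c) horizontally if no job of S lies between j and j' in row c.

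This drawing is planar. Indeed, segments are intervals, so a vertical edge that passes height c belongs to a job of S in row c. Also, every edge of G_R[S] corresponds to a horizontal path at a common port of its ends.

Apply the separator theorem with ζ' = ζξ/(2(2R+1)²). For each deleted point (j,c), delete all jobs of S within R positions of j in row c. This deletes at most ζ|S| jobs. A surviving job keeps all its points, and an edge between surviving jobs keeps its horizontal path. Hence the jobs of a nontrivial remaining component all have their points in one planar component. This proves the claim.

*Weights.* Let φ be a non-negative weighting of the edges of G_R with total 1, and put ζ = ξ/10. We show that removing edges of weight at most 5ζ can leave components of bounded size. Let φ(v) be the largest weight at vertex v, so Σ_v φ(v) ≤ 2.

First remove the edges uv with φ(uv) ≤ (ζ/d)·max{φ(u), φ(v)}. Their weight is at most 2ζ. The weights of the two ends of a remaining edge are within a factor d/ζ.

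Next group the non-isolated vertices according to log φ(v), using a shifted grid of width ζ^{-1}log(d/ζ). For some shift, the edges between different groups have weight at most ζ. Remove them.

Within a group S, vertex weights differ by a factor of at most ρ = (d/ζ)^{1/ζ}. Apply the claim to S with ζ/(dρ) in place of ζ, and remove the edges at the deleted jobs. Their weight is at most ζΣ_{v∈S} φ(v). Over all groups this is at most 2ζ.

*Sampling.* Let K(R) be the resulting bound on the components. By the minimax theorem, some distribution on partitions into connected sets of size at most K(R) cuts every edge with probability at most 5ζ = ξ/2. Hence there are numbers z_Q ≥ 0, indexed by these connected sets, with

$$\sum_{Q\ni v}z_Q=1\ \text{ for every job }v,\qquad \sum_{Q\ni u,v}z_Q\ge1-\xi/2\ \text{ for every edge }uv.$$

Find such numbers by linear programming. Give each Q an independent exponential variable of rate z_Q. Each job selects, among the sets containing it, the one with the smallest variable. Only the order of the variables matters, and it can be generated by weighted sampling without replacement.

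The ends of an edge select the same set if the first set that contains either of them contains both. This has probability at least (1−ξ/2)/(1+ξ/2) ≥ 1−ξ. ∎

### The algorithm

Let R_1 = 1. For i = 1, …, 1/ξ define

$$K_i=\max_{i'\le i}K(R_{i'}),\qquad R_{i+1}=R_i+K_i/\xi^4 .$$

Put R\* = R_{1/ξ+1} and K = max{2, K_{1/ξ}}. These numbers depend only on ε, so K is known before the linear program is written.

**Step 1: The fractional solution.** Solve the linear program and compute the segments, the ports and the graphs.

**Step 2: The parts.** Apply Proposition 4 independently for R\* and for each R_i, i ≤ 1/ξ. Give every connected set used for R\* an independent uniform *scale* in {1, …, 1/ξ}. A job inherits the scale of the set that it selects. Two jobs are in the same *part* if they share an R\*-cluster, say of scale i, and also share an R_i-cluster. A part of scale i has at most K_i jobs. Let Π denote the outcome of this step.

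**Step 3: The labels.** Independently for each part S, draw a labeling from μ_S. A job that receives a train in which it is not stray is called a *rider*. A job j that receives a train in which it is stray is *redrawn*: its label is replaced, once, by an independent sample from μ_{{j}}.

**Step 4: The timetable.** A job whose final label is a train T starts at s_j(T). For each box β, divide its jobs by Next Fit, in index order, into batches of total size at most |β|. Run each batch without idle time from the left end of β.

**Step 5: The assignment.** Apply Proposition 1.

By the definition of the labels, s_j ≤ a_j for every job. Thus the output is always legal, although different parts may disagree about the trains. The running time is polynomial for fixed ε, where as usual we may sample from explicitly given rational distributions.

### Performance estimates

We begin with three standard probabilistic bounds.

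**Lemma 1.**

*(a) If each of Y_1, …, Y_N is a sum of independent variables in [0,k], and 0 < σ ≤ 1, then E max_r (Y_r − (1+σ)EY_r) ≤ (k/σ) ln N.*

*(b) Let each of Y_1, …, Y_N be a function of independent variables. Suppose that changing the i-th variable changes Y_r by at most c_{ri}, where Σ_i c_{ri}² ≤ V. Then E max_r (Y_r − EY_r) ≤ √(V ln N / 2).*

*(c) Suppose that each job produces at most one random real number, its mark. Suppose that the jobs form mutually independent parts of size at most k, and that the expected number of marks is at most ν. Let F(x) be the number of marks not exceeding x. Then E sup_x |F(x) − EF(x)| ≤ 4√(kν).*

*Proof.* For any variables Z_r and any t > 0, we have E max_r Z_r ≤ t^{-1} ln Σ_r E e^{tZ_r}. For (a), take t = σ/k and use e^x ≤ 1+(1+σ)x on [0,σ]. For (b), use McDiarmid's bound E e^{t(Y_r−EY_r)} ≤ e^{t²V/8} [14] and optimize t.

For (c), split the jobs into k classes, each with at most one job from every part. Within a class the marks are independent. By symmetrization, the expected supremum for the class is at most twice that of the sum with independent random signs. Given the marks, that sum is a simple random walk as x increases. By Doob's L² inequality, its expected maximal absolute value is at most twice the square root of the number of marks. So a class with ν_i expected marks contributes at most 4√ν_i. Summing over the classes gives (c). ∎

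Fix a staircase g. Let Φ_g be the largest number of riders hit by a non-increasing f with cell(f(j)) = g(j) for all j.

For the other jobs we define weights. Let ω_j(c) = p_j/|β| if the final label of j is a box β covering c. Let ω_j(c) = 1 if j was redrawn and touches c in its final train. Otherwise let ω_j(c) = 0. Put Λ_g = Σ_j ω_j(g(j)).

Among the jobs of a box β, those for which β covers g(j) are consecutive. Consider the batches containing them. All but the first and the last consist only of such jobs and have size more than (1−ε)|β|. A non-increasing f hits at most one job in a batch. Therefore

$$\max_f H(f)\le\max_g\Big(\Phi_g+\frac{\Lambda_g}{1-\varepsilon}\Big)+O_\varepsilon(M).\tag{5}$$

Given Π, we put each tight link in the first of the following classes that applies.

- It is *weak* if its cell fails to be a port of at least one of its ends.
- It is *internal* if its ends lie in the same part.
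- It is *long of scale i* if i is the larger of the scales of its ends and its length exceeds R_{i+1}.
- Otherwise it is *bad*.

Let U_g be the total mass of the bad links e = (T,u,v) with cell(e) = g(u).

**Lemma 2.** *For every staircase g, E[Φ_g | Π] ≤ A_g + 10εm + 2U_g + O_ε(M).*

*Proof.* Give each link e = (T,u,v) an *anchor* t_e, a job with u ≤ t_e ≤ v. For a weak link, it is an end of which cell(e) is not a port. For a long link of scale i, it is the first job from u onward in row cell(e) whose number is divisible by R_{i+1}. For every other link it is u.

Let X_{jT} indicate that the first label drawn for j is T, and put W_e = X_{vT} − X_{uT}. Then E[W_e | Π] = 0 and E[ |W_e| | Π ] ≤ 2x_T.

The number of riders hit by f is

$$\sum_{T\text{ meets }g}\ \ \sum_{j\in T\text{ not stray}}X_{jT}\big([s_j(T)\le f(j)]-[C_j(T)\le f(j)]\big).$$

Since f is non-increasing, every link satisfies

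$$[s_v(T)\le f(v)]\le[w_e\le f(t_e)]\le[C_u(T)\le f(u)].$$

For each link, pair the negative term of u with the positive term of v. Their sum is at most W_e[w_e ≤ f(t_e)]. In each train, drop the unpaired negative term and bound the unpaired positive term by its X_{jT}. These last variables have total expectation at most A_g.

If e is not tight, or if cell(e) ≠ g(t_e), then [w_e ≤ f(t_e)] is determined by g. Such terms do not depend on the choice of f and have mean zero. It remains to bound the expected maximum over f of the terms with e tight and cell(e) = g(t_e).

*Internal links* have W_e = 0, by coherence.

*Bad links* contribute at most 2U_g.

*Weak links* anchored at a job t have total mass less than ξ, and they occur only if g(t) ∈ J_t. By Proposition 3(b), they contribute at most 2ξDm ≤ 2εm.

*Long links* are grouped by anchor t and scale i. In a group, the first ends lie among R_{i+1} jobs, so the total mass is at most R_{i+1}. Let a job produce the mark w_e if it is the first end of a link e of the group and draws the train of e. Define a second family of marks in the same way from the second ends.

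The sum of W_e[w_e ≤ x] over the group is the difference of the counting functions of these two families. The two functions have equal expectations, and all jobs involved lie in parts of size at most K_i. By Lemma 1(c), the group contributes at most 8√(K_iR_{i+1}), however f(t) is chosen.

For each c, the jobs t with g(t) = c ∈ J_t are consecutive in row c. By Proposition 3(b), there are at most Dm/R_{i+1} + M groups of scale i. So the long links contribute at most

$$\sum_{i=1}^{1/\xi}8Dm\sqrt{K_i/R_{i+1}}+O_\varepsilon(M)\le 8\xi Dm+O_\varepsilon(M)\le 8\varepsilon m+O_\varepsilon(M).\qquad∎$$

We now pass from one staircase to all of them. Put Z = M log(2Mm).

**Lemma 3.** *With maxima taken over all staircases:*

*(a) E max_g U_g ≤ 6εm + O_ε(Z).*

*(b) E max_g (Φ_g − E[Φ_g | Π]) ≤ εm + O_ε(Z).*

*(c) E max_g (Λ_g − (1+ε)B_g) ≤ 3εm + O_ε(Z).*

*Proof.* By Proposition 3(b) for constant staircases, at most DMm jobs have a non-empty segment. Both U_g and Φ_g depend only on the values of g at these jobs. There are at most N = (DMm+1)^M such restrictions, and ln N = O_ε(Z).

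(a) Consider a tight link of length ℓ that is not weak. If ℓ > R\*, it is not bad. Otherwise it can be bad only in three ways:

- its ends lie in different R\*-clusters;
- they share one, of scale i, and R_i < ℓ ≤ R_{i+1};
- they share one, of scale i, ℓ ≤ R_i, and they lie in different R_i-clusters.

Each event has probability at most ξ. The links with a given first end have total mass at most 1. Hence EU_g ≤ 3ξDm ≤ 3εm.

Write U_g as a sum over first ends u of variables in [0,1]. By the locality in Proposition 4, the variable of u depends only on random choices attached to sets within distance O_ε(1) of u in G_{R\*}. This graph has bounded degree. So the jobs can be colored with O_ε(1) colors, such that the variables of each color are independent. Apply Lemma 1(a) with σ = 1 to each color and add. This gives E max_g (U_g − 2EU_g) = O_ε(Z).

(b) Condition on Π. A rider j can be hit only if g(j) ∈ J_j. So changing the labels of a part changes Φ_g by at most the number of its jobs with g(j) ∈ J_j. The squares of these numbers sum to at most KDm. Lemma 1(b) gives the bound √(KDm ln N / 2) ≤ εm + O_ε(Z).

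(c) Condition on Π, which does not affect the distribution of the labels of any single job. By Proposition 3(a), (2) and (4),

$$\mathrm E\Lambda_g\le(1+\varepsilon^2)B_g+\varepsilon^2\cdot m/\varepsilon\le B_g+2\varepsilon m.$$

Let ω\*_j = max_c ω_j(c) ≤ 1. Summing the last bound over the constant staircases gives Σ_j Eω\*_j ≤ 2Mm. Divide the sequence into at most 2Mm+1 consecutive blocks, in each of which the sum of Eω\*_j is at most 2.

Given g, let g' be constant on each block and agree with g at its first job. There are fewer than M blocks on which g is not constant. Let Y be Λ_{g'} plus the sum of ω\*_j over those blocks. Then Λ_g ≤ Y and EY ≤ EΛ_g + 4M.

At most (2Mm+2)^{2M} variables Y arise in this way. Each is a sum, over the parts, of independent variables in [0, 2K]. Lemma 1(a) with σ = ε completes the proof. ∎

**Theorem 1.** *For every fixed ε > 0 there is a randomized polynomial time algorithm that always returns a legal assignment, and whose expected number of machines is at most*

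$$(1+\varepsilon)\,\mathrm{OPT}+O_\varepsilon(\log\Delta\,\log\log\Delta).$$

*Proof.* By Proposition 1, (5), and Lemmas 2 and 3, the expected number of machines is at most

$$\max_g\Big(A_g+\frac{1+\varepsilon}{1-\varepsilon}B_g\Big)+O(\varepsilon)m+O_\varepsilon(Z).$$

By (2), this is at most (1+O(ε))m + O_ε(Z). For any a ≥ 1 we have aM ln m ≤ εm + aM ln(aM/ε). So the term O_ε(Z) is at most εm + O_ε(M log M). Now use (3) and M = O_ε(log Δ), and rescale ε. ∎

The excess over OPT is non-negative. By Markov's inequality, the best of several independent runs therefore gives a bound of the same form with high probability.

**Corollary 1.** *Suppose that the data are integers and that all deadlines are at most P, where P ≥ 16. Then an expected number of at most (1+ε)OPT machines can be achieved in time n^{O_ε(1)} P^{O_ε(log P log log P)}.*

*Proof.* Dynamic programming over the (P+1)^k load vectors decides whether k machines suffice. Run it for all k up to a sufficiently large bound O_ε(log P log log P). If it fails, OPT is so large that the additive term of Theorem 1 is at most εOPT. Rescale ε. ∎

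The next theorem quantifies the asymptotic hardness result of [2].

**Theorem 2.** *Let ρ < 3/2 and A be constants. Unless P = NP, no polynomial time algorithm always uses at most ρ·OPT + A log Δ / log log Δ machines. Unless NP = RP, no randomized one does so in expectation.*

*Proof.* Given positive integers u_1, …, u_{2k} with sum U, where k ≥ 2, it is NP-hard to decide whether k of them sum to U/2. Create jobs of sizes 2(u_i+U)/((2k+1)U), all with deadline 1. Their sizes lie in (1/(2k), 1], and they fit on two machines exactly when the answer is yes.

Concatenate N = (2k)^a copies, scaling the r-th by (2k)^{−r}. Every job is larger than the deadlines in all later copies, so no machine serves two copies. Thus OPT = 2N if the answer is yes, and OPT ≥ 3N otherwise.

Here Δ ≤ (2k)^N, so log Δ / log log Δ ≤ N/a. Choose a constant integer a with 2ρ + A/a < 3. On a yes-instance the algorithm uses fewer than 3N machines, with constant probability if it is randomized. ∎

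## 3 Best Fit and First Fit

Job j *fits* on a machine whose current load is at most λ_j. Best Fit assigns it to a most loaded machine on which it fits. First Fit assigns it to the first such machine, in the order of opening. Both rules open a new machine only when they must.

**Theorem 3.** *Best Fit uses at most 2·OPT − 1 machines.*

*Proof.* Let m = OPT, and give Best Fit 2m−1 initially empty machines. After any prefix of the jobs, let X(r) be the sum of its r smallest loads. Define Y(k) in the same way for a fixed optimal assignment restricted to that prefix. We show by induction that Best Fit never gets stuck and that

$$X(2k-1)\le Y(k),\qquad 1\le k\le m.\tag{6}$$

Let the next job have size p and latest starting time λ. The optimal assignment puts it on a machine of load at most λ. So X(1) ≤ Y(1) ≤ λ, and the job fits somewhere. Primes will denote values after it is assigned. For k = m both sides of (6) grow by p, so let k < m.

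In the optimal assignment, the k least loaded machines after the step either include the machine that received the job or do not. Accordingly,

$$Y'(k)\ge\min\{Y(k)+p,\ Y(k+1)-\lambda\}.\tag{7}$$

Let x_1 ≤ … ≤ x_{2m−1} be the loads of Best Fit. We may assume that it chooses the largest index a with x_a ≤ λ. If a > 2k−1, then X(2k−1) does not change and (6) persists. Otherwise x_{2k+1} > λ. The first 2k machines other than machine a keep their loads, so

$$X'(2k-1)\le X(2k)\le X(2k+1)-\lambda\le Y(k+1)-\lambda.$$

Also X'(2k−1) ≤ X(2k−1) + p ≤ Y(k) + p. Together with (7), this proves (6). ∎

The following construction is in the spirit of the lower bound of 4 for First Fit coloring of interval graphs [5].

**Theorem 4.** *For every ρ < 4 there is a constant A such that, for every integer w ≥ 1, First Fit uses at least ρw − A machines on some instance with OPT ≤ w.*

*Proof. The jobs.* For integers 0 ≤ ℓ < r, let ⟨ℓ,r⟩ be a job of size 2^r with latest starting time 2^{ℓ+1} − 1. The *height* of a machine is the parameter r of its last job, or 0 if it is empty. By induction, a machine of height r ≥ 1 has load in [2^r, 2^{r+1}), and ⟨ℓ,r⟩ fits on a machine exactly when its height is at most ℓ. Thus adding a constant to all parameters of an instance changes neither OPT nor the behavior of First Fit.

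*The multiplicities.* We may take ρ > 1 rational. Let S_0 = 0, S_1 = 1 and S_{k+1} = ρ(S_k − S_{k−1}). Since ρ < 4, the characteristic roots are not real, so there is a least q with S_{q+1} ≤ S_q. Scale so that S_1, …, S_q are integers. For 1 ≤ k ≤ q put e_k = S_k − S_{k−1} > 0 and k⁺ = min{k+1, q}. Then ρe_k ≤ S_{k⁺}. Let A = ρS_q.

*The induction.* We use induction on w. Put F = ⌈ρw − A⌉. If F ≤ w, take w copies of ⟨0,1⟩. Otherwise F > w > S_q, and we build the instance in stages k = q, q−1, …, 1, starting with t_q = 0.

By induction, some instance with optimum at most w − e_k makes First Fit use at least F − S_{k⁺} machines. Truncate it so that exactly this number is used. Shift its parameters so that all are at least t_k + 1, and let t_{k−1} be the largest of them. Stage k consists of this instance followed by e_k *long* jobs ⟨t_k, t_{k−1}+1⟩.

Before stage k all heights are at most t_k + 1. So First Fit handles the shifted instance as if all machines were empty, and raises the first F − S_{k⁺} machines above height t_k. If k < q, the next e_{k+1} machines hold the previous long jobs and have height t_k + 1. The new long jobs therefore open machines F − S_k + 1, …, F − S_{k−1}. In the end First Fit uses F machines.

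On the other hand, w machines suffice. Before stage k, only the machines holding the previous long jobs have height above t_k. Since e_1 + … + e_q < w, we can reserve e_k other machines for the new long jobs. The shifted instance fits on the remaining w − e_k machines. ∎

## 4 Concluding Remarks

By Theorem 1, a ratio arbitrarily close to 1 is achievable in expectation whenever OPT is large compared with log Δ log log Δ. For unrestricted Δ, the best polynomial time ratio lies between 3/2 and 2 unless P = NP, and we have not determined it. We also leave open whether the scheme can be derandomized, and whether Corollary 1 holds with a running time polynomial in n and P. The constants in the scheme grow very quickly with 1/ε, and we have made no attempt to optimize them.
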